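# Continuous-Time Symmetric Hopfield Nets Simulate $t$ Steps of $n$ Binary Neurons with $n+O(\log nt)$ Units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Šíma (2000) showed that an asymmetric network of $n$ binary neurons converging within $t^\star\le 2^n$ parallel steps can be simulated by a continuous-time symmetric Hopfield net of $18n+7$ saturated-linear units, with a slowdown at least linear in $n$. We prove that, in the same noise-free model, $n+3\log_3 t^\star+O(\log n)$ units suffice, with polynomial slowdown. With $3n+3\log_3t^\star+57<4.9n+57$ units, the slowdown is only logarithmic in $n$ and in the largest weight. If just $k$ neurons have to be displayed, and the input may be supplied in analog form, then $k+3\log_3t^\star+O(\log n)$ units are enough. Conversely, the total variation of any unit in a symmetric net of size $m$ is at most $1+m^{3/2}3^m$, whatever the weights. Hence, for $n\le t^\star\le2^n$, the worst-case size of a net that displays $k$ neurons at every step is $\Theta(k+\log t^\star)$.

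**Keywords**

continuous-time Hopfield net, symmetric weights, simulation overhead, analog computation, trajectory length

## 1 Introduction

A continuous-time neural network with symmetric weights descends an energy function (Cohen and Grossberg, 1983; Hopfield, 1984), so it cannot sustain an oscillation. It can still compute for a long time before it settles. Šíma (2000) proved that $18n+7$ symmetrically coupled saturated-linear units can simulate any convergent parallel computation of $n$ binary neurons with asymmetric integer weights. If these weights are bounded by $w_{\max}$, each step takes continuous time $\Omega(n+\log w_{\max})$. The journal version (Šíma and Orponen, 2003) has the same size, and we know of no smaller construction for this model.

That simulation spends $8n+7$ units on a clock and ten more on each neuron. For a computation of $t^\star$ steps the clock can be shortened to $O(\log t^\star)$ units, but the cost per neuron remains. We show that this cost can be removed. Apart from the units that display the simulated neurons, one needs only a clock of $3\log_3t^\star\le1.893n$ units and $O(\log n)$ further units. The table gives some instances of our main theorem for polynomially bounded $w_{\max}$.

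| | neurons displayed | units | time per step |
|---|---|---|---|
| Šíma (2000) | $n$ | $18n+7$ | $\Theta(n)$ |
| Theorem 1(a) | $n$ | $3n+3\log_3t^\star+57$ | $O(\log n)$ |
| Theorem 1(b) | $n$ | $n+3\log_3t^\star+O(n/\log n)$ | $O(\log^4n)$ |
| Theorem 1(b) | $n$ | $n+3\log_3t^\star+O(\log n)$ | $O(n^2\log^2n)$ |
| Theorem 1(c) | $k$ | $k+3\log_3t^\star+O(\log n)$ | $n^{O(1)}$ |

Times are averaged over the run. Parts (b) and (c) store many bits in one analog state, so they depend on the absence of noise. In part (c) the input is also given in this form.

We also prove that displaying even one neuron at every step can require $\log_3t^\star-O(\log\log t^\star)$ units, however large the weights and the running time. Thus the last row is optimal up to a constant factor when $n\le t^\star\le2^n$. For $k=1$ and $t^\star=2^n$ it is within a factor $3+o(1)$ of the optimum.

Several ingredients have predecessors. The division into a clock and a driven subnetwork comes from Orponen (1996) and Šíma (2000), who build on the counter of Goles and Martínez (1989). Our clock instead slides down a zigzag valley obtained by composing sawtooth maps. Such compositions were used by Telgarsky (2016), and exponentially long solution paths of parametric quadratic programs were constructed by Gärtner et al. (2012) and Mairal and Yu (2012). Fearnley et al. (2023) encode piecewise linear circuits in box-constrained quadratic programs with geometrically scaled weights. Here the valley must also be traversed autonomously, under load and at a controlled speed.

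Our three layers of latches follow the three-phase clocking of parametron logic (Goto, 1959). Storing strings in analog states goes back at least to Siegelmann and Sontag (1995), and Šíma et al. (2000) did so in discrete-time symmetric nets with an external clock. We read such strings by repeated averaging, in the manner of charge-redistribution converters (Suárez et al., 1975). For the lower bound, the closest results are the finiteness of trajectory length in symmetric cellular networks (Forti and Tesi, 2006) and the uniform length bounds for gradient curves of D'Acunto and Kurdyka (2021). From the latter we take the idea of measuring the energy levels on which the gradient can be small.

Section 2 fixes the models. Section 3 states the main theorem and gives the construction, which is verified in section 4. Section 5 proves the lower bound, and section 6 lists open problems.

## 2 Preliminaries

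A *discrete network* has $n$ neurons and integer weights $w_{ji}$ of absolute value at most $w_{\max}\ge1$. Its state $\mathbf x^{(t)}\in\{0,1\}^n$ is updated in parallel: $x_j^{(t+1)}=1$ exactly when the excitation $w_{j0}+\sum_iw_{ji}x_i^{(t)}$ is nonnegative. We put

$$\ell=\lceil\log_2((n+1)w_{\max})\rceil+2,\tag{2.1}$$

so every excitation has absolute value less than $2^{\ell-1}$. Every threshold function of $n$ variables has integer weights of magnitude $2^{O(n\log n)}$ (Muroga, 1971). After passing to an equivalent network, one may therefore assume $\ell=O(n\log n)$. A convergent computation takes at most $2^n$ steps.

A *Hopfield net* with $m$ units has state $\mathbf y\in[0,1]^m$ and dynamics

$$\dot{\mathbf y}=-\mathbf y+\sigma(\boldsymbol\xi),\qquad\boldsymbol\xi=V\mathbf y+\mathbf v,\qquad V=V^{T},\tag{2.2}$$

where $\sigma(\xi)=\min(1,\max(0,\xi))$ acts coordinatewise. A unit is *saturated* at 0 if $\xi_p\le0$ and at 1 if $\xi_p\ge1$. Its distance from that value then decays as $e^{-t}$. At all times

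$$-y_p\le\dot y_p\le1-y_p.\tag{2.3}$$

Subtracting the gradient of a quadratic polynomial from $\boldsymbol\xi$ preserves the symmetry of $V$. We write $|\cdot|$ for the Euclidean norm.

A Hopfield net *simulates $t^\star$ steps with $k$ visible units* if its initial state is an affine function of $\mathbf x^{(0)}$ and the following holds for every $\mathbf x^{(0)}$. There are instants $0=t_0<t_1<\dots<t_{t^\star}$ such that at time $t_i$ each unit $j\le k$ is saturated at $x_j^{(i)}$ and lies within $1/4$ of it. For $i=t^\star$ this remains true at all later times. The *simulation time* is the largest value of $t_{t^\star}$. If the discrete computation converges within $t^\star$ steps, the visible units converge to their values in its final state.

## 3 Constructing the Hopfield Net

**Theorem 1** *Consider any discrete network of $n$ neurons, and let $2\le t^\star\le2^n$. Then $t^\star$ of its steps can be simulated by a symmetric continuous-time Hopfield net in each of the following ways:*

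*(a) with $n$ visible units and at most $3n+3\log_3t^\star+57$ units in all, in time $O(t^\star\ell)$;*

*(b) for any integer $1\le g\le n$, with $n$ visible units and $n+3\log_3t^\star+O(n/g+\log(g\ell))$ units in all, in time $O(t^\star g^2\ell^2)$;*

*(c) for any integer $1\le k\le n$, with $k$ visible units and $k+3\log_3t^\star+O(\log(n\ell))$ units in all, in time $t^\star(n\ell)^{O(1)}$.*

*The weights are rational, independent of $\mathbf x^{(0)}$, and computable in time polynomial in $n$ and $\ell$. In (a) the net starts with $\mathbf x^{(0)}$ on its visible units and zero elsewhere.*

**Proof:** Section 3.1 describes the clock. Section 3.2 attaches to it a subnetwork that runs a simple machine with bits and real registers. Section 3.3 obtains (a)–(c) by programming this machine. The two lemmas stated along the way are proved in section 4.

### 3.1 The Valley Clock

Fix integers $T\ge1$ and $L\ge3$ and a number $\beta\ge1$. They are the number of cycles, the least duration of a phase, and the load that the clock must tolerate. Put $\rho^\star=100T+1$ and $D=\lceil\log_3(\rho^\star/50)\rceil$.

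The clock has a *driver* unit with state $s$, and we call $\rho=\rho^\star s$ its *position*. It also has *levels* $j=0,\dots,D$. Level $j$ consists of units $y_{j1},\dots,y_{jm_j}$, where $m_0=50$ and $m_j=3$ for $j\ge1$. This makes $3D+51\le3\log_3T+57$ units. The *input* of a level is the linear form

$$a_D=\frac{\rho}{50\cdot3^{D-1}},\qquad a_j=m_j\,(y_{j+1,1}-y_{j+1,2}+y_{j+1,3})\quad(j<D).\tag{3.1}$$

Define

$$P_j=\frac12\Big(a_j-\sum_ly_{jl}\Big)^2+\sum_{l<l'}(1-y_{jl})\,y_{jl'},\qquad P=\sum_jK_jP_j,\qquad E=P-f\rho,\tag{3.2}$$

where $f=2000\beta$ and $K_j=24\cdot16^Lf\cdot(1.2\cdot10^7)^j$. The clock has excitations $\mathbf y-\nabla E$. In addition, each of the five *control units* $c_i=y_{0,10i-4}$, $i=1,\dots,5$, receives the feedback $4\beta(c_i-\frac12)$.

For $0\le\rho\le\rho^\star$, let $\gamma(\rho)$ be the state with position $\rho$ in which, from level $D$ downwards,

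$$y_{jl}=\sigma(a_j-l+1).\tag{3.3}$$

We call the curve $\gamma$ the *valley*. Each $P_j$ is nonnegative on the cube and vanishes on the valley. Along the valley, therefore, $E$ decreases at the constant rate $f$.

As $a$ runs through $[0,3]$, the function $\sigma(a)-\sigma(a-1)+\sigma(a-2)$ crosses $[0,1]$ three times. Hence, on the valley, $a_0$ is a triangular wave in $\rho$ that runs between 0 and 50 with slopes $\pm1$. For $j\ge1$, the slopes of $a_j$ are $\pm1/(50\cdot3^{j-1})$. Each level is affine in $\rho$ between its *breakpoints*. These are the integers for level 0 and the multiples of $50\cdot3^{j-1}$ for level $j\ge1$.

Let $p(0),p(1),\dots$ be the sequence $0,1,2,3,4,5,4,3,2,1$ repeated with period 10. *Pattern* $p$ assigns 1 to $c_1,\dots,c_p$ and 0 to the other control units.

**Lemma 1** *Start the clock at zero, and add to the excitation of each control unit any continuous function of time bounded in absolute value by $\beta$. Then there are successive closed time intervals $W_0=\{0\},W_1,\dots,W_{10T}$ with the following properties.*

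1. *For $q\ge1$, the interval $W_q$ has length at least $L$. During $W_q$ every control unit is within $4^{-L}$ of pattern $p(q)$. For $q=10T$ this persists forever.*
2. *Between $W_q$ and $W_{q+1}$, the four control units on which the two patterns agree stay within $4^{-L}$ of their values.*
3. *The interval $W_{10T}$ ends by time $O(TL)$. Each cycle, from the end of $W_{10i}$ to the end of $W_{10i+10}$, lasts $O(L+\log T)$.*

### 3.2 The Controlled Subnetwork

A *controller* has state bits, $k$ output bits, and real registers, some of which are designated as *tested*. It also has *gates* and *instructions*. A gate is a threshold function, with integer weights bounded by $w\ge1$, of the state bits and of the sign bits $[r>0]$ of the tested registers. An instruction is one of the following:

- a *load* $r:=F$, where $F$ is an affine function of the output bits with values in $[-1,1]$;
- a *share* $\operatorname{sh}_\chi(r,r')$, with $\chi=\pm1$, which replaces two distinct registers by $(r+\chi r')/2$ and $(r'+\chi r)/2$.

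Every state bit and every instruction is assigned a gate. Every output is assigned a *clear gate* and a nonempty collection of *set gates*. A gate may serve several purposes. The *size* $N$ counts state bits, registers, gates and instructions, but not outputs.

In one *cycle* all gates are evaluated. Each state bit takes the value of its gate, and the instructions whose gates are true are executed. An output is cleared to 0 if its clear gate is true, is set to 1 if all its set gates are true, and otherwise keeps its value. We require that the executed instructions use disjoint registers and that no output is both set and cleared. No load may be executed in a cycle that sets or clears an output.

In a *$\mu$-perturbed run*, each register may be changed by at most $\mu$ after every cycle. A run is *$\mu$-safe* if all its $\mu$-perturbed versions have the same state, sign and output bits, keep all registers in $[-2,2]$, and begin every cycle with $|r|\ge2\mu$ for all tested registers.

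**Lemma 2** *Given a controller, an integer $T\ge1$ and $0<\mu\le1$, put $Z=(N+k)\,w\log_2(2T)/\mu$. There is a Hopfield net of at most $k+2N+3\log_3T+57$ units that carries out every $\mu$-safe run of $T$ cycles in time $O(T\log2Z)$. Its initial state is affine in the starting configuration. Each state bit and each output is represented by one unit. Initially, at the end of each cycle, and forever after the last cycle, this unit is saturated at the current bit and lies within $1/4$ of it.*

We now describe this net. Put $\alpha=10^{-3}$, $\tau=\lceil Z_0Z\rceil^{-3}$ and $\Gamma=2/\tau$, where $Z_0$ is a sufficiently large absolute constant. Whenever (3.4)–(3.6) place a term $v\,y_q$ in the excitation of a unit $p\ne q$, we add the *reaction* $v\,y_p$ to the excitation of $q$. This makes the weights symmetric.

**Latches.** Layer $A$ has a unit for each state bit and each tested register. Layer $B$ has a unit for each gate, and layer $C$ has a unit for each state bit. The $C$ units are the ones that represent the state bits. We also write $A,B,C$ for the states of such units. A unit of layer $X$ with state $y$ has excitation $H(y-h_X)+I$, where

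$$h_A=2(1-c_1)+\tfrac12c_2,\qquad h_B=2(1-c_3),\qquad h_C=\tfrac12(1-c_4)+2c_5.\tag{3.4}$$

Informally, $h_X=2$ resets the unit, $h_X=0$ lets it respond to the sign of $I$, and $h_X=\frac12$ freezes it. The *main term* of $I$ is

$$\begin{array}{ll}
2C-1&\text{for the }A\text{ unit of a state bit stored in }C,\\
\alpha\tau r&\text{for the }A\text{ unit of a tested register }r,\\
\omega\,(2w_0+1+2\sum_iw_iA_i)&\text{for the }B\text{ unit of the gate }[w_0+\sum_iw_iA_i\ge0],\\
4(2B-1)&\text{for the }C\text{ unit of a state bit with gate }B.
\end{array}\tag{3.5}$$

The rest of $I$ consists of reactions and of the contribution of (3.7) below.

**Outputs.** An output with $\kappa$ set gates is a unit with state $y$ and excitation

$$G\Big(4\kappa y+2\sum B_{\rm set}-2\kappa+1-8\kappa B_{\rm clear}\Big).\tag{3.6}$$

**Registers.** A register with value $r$ is a unit with state $\frac12+\alpha r$ and feedback weight 1. It keeps its value as long as nothing else acts on it.

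For a load put $\varphi=\alpha(r-F)$, with $F$ evaluated at the states of the output units. For a share put $\varphi=\alpha(r-\chi r')$. In both cases the instruction projects the registers orthogonally onto the hyperplane $\varphi=0$. Each instruction, with gate unit $B$, gets two units $u_+,u_-$ with feedback weight 1. We define

$$e_\pm=\Gamma u_\pm\mp\varphi-(1-B),\qquad U=\frac12\sum_{\text{instructions}}(e_+^2+e_-^2),\tag{3.7}$$

and subtract $\nabla U$ from the excitations of the whole net. When $B$ is near 0, the units $u_\pm$ keep $e_\pm$ near zero, and the registers feel almost no force. When $B$ is near 1, the constraints $u_\pm\ge0$ allow this only if $\varphi$ is near zero.

**Constants.** Taking maxima over the whole cube, choose successively the least integers satisfying:

- $G\ge4+4\max|\partial U/\partial y|$ for every output unit $y$;
- $\omega\ge2+\max|I-\text{main term}|$ for every $B$ unit;
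- $H\ge8+8\max|I|$ for every latch;
- $\beta\ge1+\max|\text{total reaction}|$ for every control unit.

Put $\iota=\alpha\mu\tau/2$, and let $L\ge3$ be the least integer with $2^L\ge20H/\iota^2$. Then

$$\delta:=2e^{-L}/\iota\le\iota/(10H),\qquad4^{-L}\le e^{-L}\le\delta\le\tau.\tag{3.8}$$

The numbers $G,\omega,H,\beta,1/\iota$ are bounded by a fixed polynomial in $1/\tau$, so $L=O(\log(1/\tau))$. We use the clock with these $T,L,\beta$. Lemma 1 then applies whatever the remaining units do.

Initially the clock and layers $A,B$ are at zero. Layer $C$, the outputs and the registers contain the starting configuration. We set $u_\pm=(1\pm\varphi)/\Gamma$, so that $e_\pm=0$.

### 3.3 Three Programs

**Part (a).** Take $n$ state bits and the $n$ threshold functions of the discrete network as gates, with no registers, instructions or outputs. Apply lemma 2 with $T=t^\star$ and $\mu=1$. The net consists of the clock and three layers of $n$ units, with layer $C$ visible. Since $t^\star\le2^n$, we have $\log2Z=O(\ell)$.

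**Tools for (b) and (c).** We may replace the single layer of gates by a threshold circuit of constant depth $d$. To do so, make the circuit layered and store each intermediate layer in new state bits. Add a ring of $d$ state bits in which a single 1 circulates, and use it to enable the gates of instructions and outputs only in every $d$th cycle. This is possible because the conjunction of a threshold function with a bit is again a threshold function. The size and the number of cycles grow by constant factors.

In particular, a controller can contain any fixed finite automaton. It can also contain binary counters, with increment, reset and comparison, at a size linear in their length. The gate weights are polynomial in $N$.

For a nonempty bit string define

$$\langle b_1\dots b_S\rangle=\sum_{i=1}^S(2b_i-1)2^{-i}.$$

Its sign gives $b_1$, and its absolute value lies in $[2^{-S},1)$. Moreover, $\langle b\pi\rangle=(2b-1+\langle\pi\rangle)/2$.

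Let $r''$ be a scratch register. If $r=\langle\pi\rangle$, then the instructions $r'':=2b-1$ and $\operatorname{sh}_{+1}(r,r'')$ give $r=\langle b\pi\rangle$. We call this a *push*.

For a *pop* we use a scale register $r'>0$ with $r=r'\langle b\pi\rangle$. Read $\chi=2b-1$ from the sign of $r$, and execute

$$r'':=0;\quad\operatorname{sh}_{+1}(r',r'');\quad\operatorname{sh}_{-\chi}(r,r'');\quad r'':=0;\quad\operatorname{sh}_{+1}(r',r'').\tag{3.9}$$

This divides $r'$ by 4 and leaves $r=r'\langle\pi\rangle$. The sign of $r$ is unchanged until the third instruction, so it need not be stored.

Our strings consist of at most $S$ data bits followed by a final 1 that is never popped, and each series of pops starts with $r'=1$. Only registers holding strings are tested. Their absolute values are therefore always at least $4^{-S-1}$.

Loads and shares keep the exact values in $[-1,1]$ and do not increase the largest error among the registers. Suppose that at any time at most $M$ perturbations have occurred since the start, or since all registers were last loaded together. Then all errors are at most $M\mu$. By induction on the cycles, the run is $\mu$-safe for

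$$\mu=4^{-S-1}/(M+2).\tag{3.10}$$

**Part (b).** The $n$ outputs store the state of the discrete network. Divide the neurons into $\lceil n/g\rceil$ groups of $g$, padding the last group with dummy neurons of excitation zero that have no outputs. Give each group three registers $r,r',r''$, initially equal to 1.

Adding $2^{\ell-1}$ to the excitation of a neuron gives an $\ell$-bit number whose leading bit is the next state of that neuron. Let $\pi$ be the concatenation of these numbers within a group, and put $S=g\ell$. The value $\langle\pi1\rangle$ is affine in the excitations, and hence in the outputs. One discrete step is carried out by the following round, in all groups at once.

1. Load $r:=\langle\pi1\rangle$, $r':=1$ and $r'':=0$.
2. Clear all outputs.
3. Pop $S$ bits. Just before bit number $(j-1)\ell+1$ is popped, use a separate cycle to set the $j$th output of the group if $r>0$.

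All groups share a sequencer of size $O(\log(g\ell))$, with one counter for $j$ and one for the place within a block of $\ell$ bits. Each group has one gate that is true when step 3 calls for setting an output. The set gates of its $j$th output are this gate and the shared gates for the counter literals that spell $j$.

Thus $N=O(n/g+\log(g\ell))$. Every round takes the same number $O(S)$ of cycles, so $T=O(St^\star)$, and (3.10) applies with $M=O(S)$. Since $S\ge\log_2n$ and $t^\star\le2^n$, we have $\log2Z=O(S)$. Lemma 2 gives (b).

**Part (c).** Fix a one-tape Turing machine that is given the weights, $k$, $t^\star$ and $\mathbf x^{(0)}$. It computes $\mathbf x^{(1)},\dots,\mathbf x^{(t^\star)}$, emits the first $k$ bits of each, and halts. Both its space and its time per update are $(n\ell)^{O(1)}$.

Encode its tape, with end markers and a mark for the head, by blocks of bits of a fixed length. This gives a string $\pi$ of length $S=(n\ell)^{O(1)}$. Each input bit affects only its own block, so the initial value $\langle\pi1\rangle$ is affine in $\mathbf x^{(0)}$.

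Use two tested registers, initially $\langle\pi1\rangle$ and $\langle1\rangle$, together with a scale register equal to 1 and a scratch register. In one *pass*, a finite automaton pops the tape from the first register and pushes it onto the second. By buffering three tape symbols it performs one move of the Turing machine on the way. It then loads $\langle1\rangle$ into the first register and 1 into the scale register, and the two tested registers exchange roles. A pass reverses the string, so the automaton remembers the parity of the number of passes.

Before each emission the outputs are cleared. They are then set through an address counter of $O(\log2k)$ bits, as in (b). After the machine halts, the controller idles. Hence $N=O(\log2k)$, and $T=t^\star(n\ell)^{O(1)}$ cycles suffice. We apply (3.10) with $M=T$, so that $\log2Z=(n\ell)^{O(1)}$. Lemma 2 gives (c).

In all three programs the weights are given by explicit rational formulas of polynomial bit length. It remains to prove lemmas 1 and 2.

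## 4 Formal Verification

Sections 4.1 and 4.2 prove lemma 1 from a lower bound on the rate at which the clock loses energy. Sections 4.3 and 4.4 prove lemma 2.

### 4.1 Dissipation in the Clock

Here $\mathbf y$ is the state of the clock alone and $\rho$ is its position. Put $\mathbf z=\gamma(\rho)$, $\Delta=\mathbf y-\mathbf z$ and $\theta=\operatorname{dist}(\rho,\mathbb Z)$. Let $\Delta_j$ be the part of $\Delta$ in level $j$. Let $Q_j$ and $Q$ be the homogeneous quadratic parts of $P_j$ and $P$.

**Distance from the valley.** Expanding (3.2) gives

$$Q_j(\Delta)=\tfrac12|\Delta_j|^2-a_j(\Delta)\sum_l\Delta_{jl}+\tfrac12a_j(\Delta)^2\ \ge\ \tfrac14|\Delta_j|^2-50\,a_j(\Delta)^2,\tag{4.1}$$

and this holds for any vector in place of $\Delta$. The driver coordinate of $\Delta$ is zero, so $a_D(\Delta)=0$. For $j<D$ we have $a_j(\Delta)^2\le7500|\Delta_{j+1}|^2$. Since $K_{j+1}=8\cdot200\cdot7500\,K_j$,

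$$\sum_jK_j\Big(\tfrac14|\Delta_j|^2-200\,a_j(\Delta)^2\Big)\ge\tfrac18K_0|\Delta|^2.\tag{4.2}$$

Every valley point $\mathbf z'$ minimizes $P_j$ on the cube, so

$$\nabla P_j(\mathbf z')\cdot(\mathbf y-\mathbf z')\ge0.\tag{4.3}$$

It follows that $P(\mathbf y)\ge Q(\Delta)\ge K_0|\Delta|^2/8$. In particular,

$$P(\mathbf y)\le3f\quad\Longrightarrow\quad|\Delta|\le4^{-L}.\tag{4.4}$$

**Comparison with a point ahead.** Take $0\le\eta\le\frac12$ with $\rho+\eta\le\rho^\star$. Put $\mathbf z^+=\gamma(\rho+\eta)$ and $\mathbf d=\mathbf z^+-\mathbf z$. The slopes of the valley give $|\mathbf d_j|\le\eta$, $|a_j(\mathbf d)|\le\eta$ and $|\mathbf d|\le2\eta$.

Call level $j$ *straight* if $[\rho-\eta,\rho+\eta]$ lies in $[0,\rho^\star]$ and has no breakpoint of level $j$ in its interior. Otherwise call it *bent*.

Suppose level $j$ is straight. All coordinates occurring in $P_j$ are then affine on this piece of the valley, because breakpoints of level $j+1$ are also breakpoints of level $j$. With $\mathbf z^-=\gamma(\rho-\eta)$, both $\nabla P_j(\mathbf z)$ and $\nabla P_j(\mathbf z^-)$ are orthogonal to $\mathbf d$. Expanding the affine map $\nabla P_j$ and using (4.3),

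$$\nabla P_j(\mathbf y)\cdot(\mathbf y-\mathbf z^+)=2Q_j(\Delta)+\nabla P_j(\mathbf z^-)\cdot(\mathbf y-\mathbf z^-)\ge2Q_j(\Delta).$$

For a bent level, (4.3) at $\mathbf z^+$ and (4.1) give

$$\nabla P_j(\mathbf y)\cdot(\mathbf y-\mathbf z^+)\ge2Q_j(\Delta-\mathbf d)\ge\tfrac14|\Delta_j|^2-200\,a_j(\Delta)^2-250\eta^2.$$

Summing, and using (4.1), (4.2) and $K_0\ge4$, we obtain

$$\nabla P(\mathbf y)\cdot(\mathbf y-\mathbf z^+)\ge\tfrac12|\Delta|^2-250\eta^2\sum_{j\text{ bent}}K_j.\tag{4.5}$$

For $\eta=0$ we have the sharper estimate

$$\nabla P(\mathbf y)\cdot\Delta=P(\mathbf y)+Q(\Delta)\ge P(\mathbf y)+\tfrac12|\Delta|^2.\tag{4.6}$$

**The effect of the load.** Assume for the rest of this subsection that $P(\mathbf y)\le3f$. Write the dynamics as $\dot{\mathbf y}=\hat{\mathbf y}-\mathbf y$, where $\hat{\mathbf y}=\sigma(\mathbf y-\nabla E+\mathbf h)$. The vector $\mathbf h$ contains the loads and the additional feedbacks. It is supported on the five control units, and its entries have absolute value at most $3\beta$. The entry of $c_i$ is nonnegative if $c_i\ge\frac34$ and nonpositive if $c_i\le\frac14$.

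Since $\sigma$ is the Euclidean projection onto the cube,

$$(\mathbf y-\nabla E+\mathbf h-\hat{\mathbf y})\cdot(\mathbf z^+-\hat{\mathbf y})\le0.$$

Also $(\hat{\mathbf y}-\mathbf y)\cdot(\hat{\mathbf y}-\mathbf z^+)\ge-\frac14|\mathbf z^+-\mathbf y|^2\ge-\frac12|\Delta|^2-2\eta^2$. Together these yield

$$-\dot E\ge f\eta+\nabla P(\mathbf y)\cdot(\mathbf y-\mathbf z^+)-\tfrac12|\Delta|^2-2\eta^2+\mathbf h\cdot(\mathbf z^+-\hat{\mathbf y}).\tag{4.7}$$

The last term is at least $-120\beta(\theta+\eta)$. If $\theta>\frac18$, this follows from the trivial bound $-15\beta$. Otherwise let $\nu$ be the integer nearest to $\rho$. Level 0 of $\gamma(\nu)$ is a binary vector, and by (4.4) each control unit is within $\frac14$ of its entry. The signs of $\mathbf h$ give $\mathbf h\cdot(\gamma(\nu)-\hat{\mathbf y})\ge0$. Finally, $\mathbf h\cdot(\mathbf z^+-\gamma(\nu))\ge-15\beta(\theta+\eta)$.

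Put

$$\psi=-E/f=\rho-P/f.$$

Since $2\eta^2+120\beta(\theta+\eta)\le f(\theta+\eta)/16$, inequalities (4.5) and (4.7) give

$$\dot\psi\ge\eta-\frac{\theta+\eta}{16}-\frac{250\eta^2}{f}\sum_{j\text{ bent}}K_j.\tag{4.8}$$

For $\eta=\theta$ no level is bent, so $\dot\psi\ge\frac78\theta$. For $\eta=0$, using (4.6) instead of (4.5), we get $\dot\psi\ge P/f-\theta/16$. The average of these two bounds implies

$$\dot\psi\ge\tfrac38\,(P/f+\theta).\tag{4.9}$$

We also need a positive speed at the breakpoints. For an integer $0\le\nu<\rho^\star$, let $j(\nu)$ be the highest level with a breakpoint at $\nu$, so that $j(0)=D$. Put $\eta_\nu=f/(1000K_{j(\nu)})<\frac14$. If $|\rho-\nu|\le\eta_\nu$, take $\eta=\eta_\nu$ in (4.8). Only levels up to $j(\nu)$ can be bent, and their weights sum to at most $2K_{j(\nu)}$. Hence $\dot\psi\ge\frac38\eta_\nu$.

We conclude that

$$\dot\psi\ge\tfrac38\max(|\psi-\nu|,\eta_\nu)\qquad\text{whenever }|\psi-\nu|\le\tfrac12.\tag{4.10}$$

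Indeed, $|\psi-\nu|\le P/f+\theta$, so (4.9) suffices if $P/f+\theta\ge\eta_\nu$. Otherwise $\nu$ is also the integer nearest to $\rho$, and the bound at the breakpoint applies.

### 4.2 Timing

Suppose that $\rho$ advances from one integer to the next while $P\le3f$. By (4.4), some unit of level 0 moves from within $4^{-L}$ of one end of $[0,1]$ to within $4^{-L}$ of the other. By (2.3), this takes time at least $\ln(4^L-1)\ge L$. Over a period of length $t$ with $P\le3f$, the position therefore gains less than $2+t/L$.

We claim that $P<3f$ always. Initially $P=0$. If $P$ reaches $3f$, consider the first such time and the last earlier time at which $P=f$. Let $t$ be the length of the period between them. By (4.9), $\dot\psi\ge\frac38$ in this period, so $\rho=\psi+P/f$ gains at least $2+3t/8$. Since $L\ge3$, this is a contradiction.

Thus the estimates of section 4.1 hold at all times. The function $\psi$ is nondecreasing and $\psi\le\rho<\psi+3$. In particular, $\rho$ never falls by 3 or more below an earlier value.

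Integrating (4.10), the time that $\psi$ spends in $[\nu-\frac12,\nu+\frac12]$ is

$$O(1+\log(1/\eta_\nu))=O(L+j(\nu)).$$

Since $\sum_{\nu=0}^{100T}j(\nu)\le D+3T$, the position reaches $100T$ by time $O(TL)$. After first reaching $100i$, where $i<T$, it reaches $100(i+1)$ within time $O(L+D)$.

For $q\ge1$, let $W_q$ run from the first time that $\rho=10q-1$ to the first time that $\rho=10q$. Its length is at least $L$. During $W_q$ we have $|\rho-10q|\le4$, and for $q=10T$ this persists forever. Between $W_q$ and $W_{q+1}$ we have $10q-4\le\rho\le10q+9$.

On the valley, $c_i=\sigma(a_0-10i+5)$, and $a_0=10p(q)$ at $\rho=10q$. The control units of $\gamma(\rho)$ therefore equal pattern $p(q)$ for $|\rho-10q|\le4$, and only one of them changes on the way to the next pattern. Together with (4.4), this proves lemma 1. ∎

### 4.3 The Registers

Say that a unit *holds* a bit if it is saturated at that bit and lies within $\delta$ of it. Let $\bar t=O(L+\log T)$, with $\bar t\ge1$, bound the duration of a cycle, and put $\varepsilon=N\tau\bar t$. Then $\varepsilon=O(\mu Z\tau\log(1/\tau))$. Choosing $Z_0$ large makes $\varepsilon/\mu$ smaller than any prescribed constant. The constants implied in this subsection do not depend on $Z_0$.

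**Lemma 3** *Suppose that a cycle begins with $|r|\le2$ for all registers and $|e_\pm|\le\tau$ for all instructions. Let $\mathcal I$ be a set of instructions on disjoint registers. Suppose that, on an initial part of the cycle, the gate units of all other instructions hold 0. If $\mathcal I$ contains a load, suppose also that all outputs hold their bits there.*

1. *On this part of the cycle, the registers not used by $\mathcal I$ change by $O(\varepsilon)$.*
2. *Suppose this part is the whole cycle, and the gate units of $\mathcal I$ hold 1 for a period of length $L$ and hold 0 during the last $L$ time units. Then the cycle ends with all $|e_\pm|\le\tau$, and with the registers within $O(\varepsilon)$ of the result of executing $\mathcal I$.*

**Proof:** We work on the longest initial interval on which

$$|r|\le20,\qquad|e_\pm|\le20\alpha\ \text{ in }\mathcal I,\qquad|e_\pm|\le2\tau\ \text{ outside }\mathcal I.\tag{4.11}$$

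We shall obtain strictly better bounds there. By continuity, (4.11) then holds throughout the given part of the cycle.

For each instruction let $\mathbf b$ be the gradient of $\varphi$ with respect to the register units. It has one or two nonzero entries, equal to $\pm1$. The instruction adds $(e_+-e_-)\mathbf b$ to the excitations of these units. The only other force on a register is a reaction of size at most $\tau$.

By (4.11), the total force on a register unit is at most $40\alpha+5N\tau\le41\alpha$. The unit is thus unsaturated, and its velocity equals this force. The linear coefficients of a load function have absolute sum at most 2. Hence every instruction satisfies

$$|\varphi|+|\dot\varphi|\le122\alpha<\tfrac18,\qquad u_\pm\le2/\Gamma=\tau.$$

The excitation of $u_\pm$ is $u_\pm-\Gamma e_\pm$. If $e_\pm\le-\tau$, this unit is saturated at 1, and $\dot e_\pm\ge\Gamma/2-2>0$. Therefore $e_\pm\ge-\tau$ at all times.

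If $e_\pm\ge\tau$, the unit is saturated at 0. Put $v_\pm=e_\pm\pm\varphi=\Gamma u_\pm-(1-B)$. By (2.3), however $B$ may vary,

$$\dot v_\pm=-v_\pm-(1-B)+\dot B\le-v_\pm\qquad\text{whenever }e_\pm\ge\tau.\tag{4.12}$$

If in addition $B$ holds 0, then $\dot B\le0$, and the equality in (4.12) gives

$$\dot e_\pm\le-\tfrac12.\tag{4.13}$$

Thus $|e_\pm|\le\tau$ outside $\mathcal I$. The registers not used by $\mathcal I$ have speed $O(N\tau)$ and change by $O(\varepsilon)$.

Now take an instruction in $\mathcal I$. Outputs that hold their bits have speed at most $\delta\le\tau$, so

$$\dot\varphi=|\mathbf b|^2(e_+-e_-)+O(N\tau).\tag{4.14}$$

Measuring time from the start of the cycle, the displacement of its register units is consequently

$$\mathbf b\,\frac{\varphi(t)-\varphi(0)}{|\mathbf b|^2}+O(\varepsilon).\tag{4.15}$$

Put $M_\pm=\max(0,\ \pm\varphi+\tau,\ v_\pm)$. We claim that the right derivative of $M_\pm$ is at most $O(N\tau)$ always, and at most $-M_\pm+O(N\tau)$ while $B$ holds 1. By symmetry it suffices to check each term that attains the maximum in $M_+$.

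- For the term 0 the claim is clear.
- If $v_+$ attains the maximum, then $e_+\ge\tau$, and (4.12) applies.
- If $\varphi+\tau$ attains it, then $e_+\le\tau$. We always have $e_-\ge-\tau$. While $B$ holds 1, we also have $e_-\ge\varphi-\delta\ge M_+-2\tau$, because $u_-\ge0$. Both claims follow from (4.14).

Initially $M_\pm\le4\alpha+\tau$, so $M_\pm\le4\alpha+O(\varepsilon)\le5\alpha$ throughout. Hence $|\varphi|\le5\alpha$ and $|e_\pm|\le10\alpha$, and (4.15) gives $|r|\le12$. This strictly improves (4.11) and proves the first assertion.

For the second, after $B$ has held 1 for time $L$ we have $M_\pm\le e^{-L}+O(N\tau)$. Thus $\varphi=O(\varepsilon)$ for the rest of the cycle. By (4.15), the registers end within $O(\varepsilon)$ of their orthogonal projection onto $\varphi=0$. For a load, replacing the output states by their bits changes this projection by only $O(\delta)$. Finally, (4.13) restores $|e_\pm|\le\tau$ during the last $L$ time units. ∎

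### 4.4 One Cycle

Every latch satisfies $h_X\ge0$ and $|I|\le H/8$, and we have $H\ge8$ and $H\delta\le\iota/10$. This gives four rules.

- **Reset.** If $h_X\ge\frac32$, the unit is saturated at 0. After time $L$ it holds 0.
- **Keep 0.** A unit within $\delta$ of 0 holds 0 as long as $h_X\ge\frac14$ or $I\le-\iota$.
- **Keep 1.** A unit within $\delta$ of 1 holds 1 as long as $h_X\le\frac58$.
- **Fire.** If $h_X\le3\delta$ and $I\ge\iota$ for time $L$, the unit then holds 1.

The first three follow by substitution in $H(y-h_X)+I$. For the fourth, $\dot y\ge\min(1,2y+\iota/2)-y$. The solution of the corresponding equation that starts at 0 is $(\iota/2)(e^t-1)$ until it saturates, which happens before time $\ln(2/\iota)$. At time $L$ it is within $2e^{-L}/\iota=\delta$ of 1.

Moreover, $I$ is affine and bounded by $H/8$ on the cube. Changing each of its arguments by at most $\delta$ therefore changes it by at most $H\delta/4\le\iota/40$.

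We prove by induction that each cycle begins in the following situation. Layers $A$ and $B$ hold 0, and all $|e_\pm|\le\tau$. Layer $C$ and the outputs hold the correct bits. The registers have the values of some $\mu$-perturbed run. This is true at time zero. Number the intervals of the current cycle $W_1,\dots,W_{10}$. By lemma 1, the following values are accurate to within $3\delta$.

| | $W_1$ | $W_2$ | $W_3$ | $W_4$ | $W_5$ | $W_6$ | $W_7$ | $W_8$ | $W_9$ | $W_{10}$ |
|---|---|---|---|---|---|---|---|---|---|---|
| $h_A$ | 0 | ½ | ½ | ½ | ½ | ½ | ½ | ½ | 0 | 2 |
| $h_B$ | 2 | 2 | 0 | 0 | 0 | 0 | 0 | 2 | 2 | 2 |
| $h_C$ | ½ | ½ | ½ | 0 | 2 | 0 | ½ | ½ | ½ | ½ |

The cycle starts with the values of the last column. Between adjacent intervals each $h_X$ stays between its two listed values, up to $3\delta$.

**Layer $A$.** Until the end of $W_2$, layer $B$ holds 0 and layer $C$ holds the state bits. By lemma 3 with $\mathcal I=\emptyset$, each tested register keeps its sign and has $|r|\ge\mu$. By (3.5), the input $I$ of each $A$ unit has the correct sign and absolute value at least $\iota$. The units with negative input keep 0, and the others fire in $W_1$. From the end of $W_1$ to the end of $W_8$, layer $A$ holds the state bits and the sign bits.

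**Layer $B$.** In this period, the main term of a $B$ unit is within $\iota$ of an odd multiple of $\omega$, which is positive exactly when the gate is true. By the choice of $\omega$, the whole input has this sign and absolute value at least 1. Outside this period $h_B\ge\frac32$. Hence the units of false gates hold 0 throughout the cycle. The units of true gates hold 1 from the end of $W_3$ to the end of $W_7$, and they hold 0 from the end of $W_8$ onwards.

**Layer $C$.** This layer is reset in $W_5$. From then until the end of $W_7$, the input $4(2B-1)+2A$ of a $C$ unit has the sign prescribed by its gate and absolute value at least 1. The unit fires in $W_6$ if the gate is true and keeps 0 otherwise. It holds the new state bit for the rest of the cycle.

**Outputs.** The contribution of $U$ to an output excitation is at most $G/4$ in absolute value, and $G\ge4$. An output is therefore saturated at 0 if the bracket in (3.6) is at most $-\frac12$, and at 1 if it is at least $\frac12$. Up to an error $O(\kappa\delta)=O(N\tau)$, the bracket is:

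- at most $-1$, if $y\le\delta$ and some set gate holds 0;
- at least $2\kappa+1$, if $y\ge1-\delta$ and the clear gate holds 0;
- at least $1$, if all set gates hold 1 and the clear gate holds 0;
- at most $1-4\kappa$, if the clear gate holds 1.

An output that is neither set nor cleared holds its bit throughout the cycle, by the first two cases. An output that is set or cleared is saturated at its new value from the end of $W_3$ to the end of $W_7$, by the last two. It holds that value afterwards, by the first two.

**Registers.** Lemma 3 now applies to the whole cycle, with $\mathcal I$ the set of executed instructions. The registers receive their new values with error $O(\varepsilon)\le\mu$, and $|e_\pm|\le\tau$ is restored. Layer $A$ is reset in $W_{10}$, which completes the induction.

After the last cycle the control pattern stays fixed. Layers $A$ and $B$ hold 0, so layer $C$ and the outputs hold their bits forever. The total time is $O(TL)=O(T\log2Z)$. Each of the $N$ components of the controller uses at most two units. This proves lemma 2 and completes the proof of theorem 1. ∎

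## 5 Size Lower Bound

The clock of section 3.1 shows that a unit in a symmetric net of size $m$ can swing between the two ends of $[0,1]$ as many as $\Omega(3^{m/3})$ times. We now bound the number of such swings from above, independently of the weights.

**Theorem 2** *Along any trajectory of a Hopfield net with $m$ units and arbitrary real symmetric weights, every unit $p$ satisfies*

$$\int_0^\infty|\dot y_p|\,dt\le1+m^{3/2}3^m.\tag{5.1}$$

*Consequently, for $8\le t^\star\le2^n$ there is a network of $n$ neurons, converging within $t^\star$ steps from every initial state, for which any simulation of $t^\star$ steps with $k\ge1$ visible units needs at least*

$$\max\big(k,\ \log_3t^\star-O(\log\log t^\star)\big)$$

*units.*

**Proof:** Consider the Lipschitz curve $\mathbf z=\sigma(\boldsymbol\xi)$ and Hopfield's energy

$$\mathcal E(\mathbf z)=\tfrac12|\mathbf z|^2-\tfrac12\mathbf z^TV\mathbf z-\mathbf v\cdot\mathbf z.$$

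By (2.2), $\dot{\boldsymbol\xi}=-\boldsymbol\xi+V\mathbf z+\mathbf v$. Thus $\dot z_p=-\partial_p\mathcal E(\mathbf z)$ when $0<z_p<1$. When $z_p\in\{0,1\}$, we have $\dot z_p=0$ wherever the derivative exists. So, at almost every time, $\dot{\mathbf z}$ is minus the gradient of $\mathcal E$ restricted to the open face of the cube that contains $\mathbf z$. In particular,

$$\frac{d}{dt}\mathcal E(\mathbf z)=-|\dot{\mathbf z}|^2\quad\text{almost everywhere.}\tag{5.2}$$

Fix an open face $\Phi$ of dimension $d\ge1$. Choose orthonormal coordinates $\zeta_1,\dots,\zeta_d$ about its center that diagonalize the restricted Hessian. On $\Phi$ we then have $\mathcal E=\sum_i\mathcal E_i(\zeta_i)$, with polynomials $\mathcal E_i$ of degree at most two, and $|\zeta_i|\le\sqrt d/2$. For $\lambda>0$, the set

$$J_i(\lambda)=\{\zeta:\ |\zeta|\le\sqrt d/2,\ |\mathcal E_i'(\zeta)|\le\lambda\}$$

is an interval, possibly empty.

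All points of $\Phi$ where the restricted gradient has norm at most $\lambda$ lie in $\prod_iJ_i(\lambda)$. Their energies therefore lie in an interval of length at most $\sum_i\int_{J_i(\lambda)}|\mathcal E_i'|$. By (5.2), the energy passes through this interval only once, however often the curve returns to $\Phi$. Hence

$$\int_{\{t:\ \mathbf z\in\Phi,\ |\dot{\mathbf z}|\le\lambda\}}|\dot{\mathbf z}|^2\,dt\ \le\ \sum_{i=1}^d\int_{J_i(\lambda)}|\mathcal E_i'(\zeta)|\,d\zeta.$$

Multiply by $\lambda^{-2}$ and integrate over $\lambda>0$. Since $\int_a^\infty\lambda^{-2}d\lambda=1/a$ for $a>0$, Tonelli's theorem gives

$$\int_{\{t:\ \mathbf z\in\Phi\}}|\dot{\mathbf z}|\,dt\le d\sqrt d.$$

The cube has $3^m$ open faces, and its vertices contribute nothing. The length of $\mathbf z$ is thus at most $m^{3/2}3^m$.

The function $\dot y_p=z_p-y_p$ satisfies $\ddot y_p=\dot z_p-\dot y_p$ almost everywhere, so

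$$\dot y_p(t)=e^{-t}\dot y_p(0)+\int_0^te^{-(t-t')}\dot z_p(t')\,dt'.$$

Integrating absolute values and using $|\dot y_p(0)|\le1$ proves (5.1).

For the second assertion we use a theorem of Muscinelli et al. (2017): for every $n'$ there is a network of $n'$ binary threshold neurons whose parallel dynamics is one cycle through all $2^{n'}$ states. Like any threshold functions, its update rules can be written with states in $\{0,1\}$ and integer weights.

Take $n'=\lfloor\log_2t^\star\rfloor-2$ and mark one state. Add a halting neuron that turns on after the marked state occurs, stays on, and switches all other neurons off. Add another neuron, numbered 1, that negates itself at every step until it is switched off. Pad the network to $n$ neurons with constant ones.

This network converges within $2^{n'}+1\le t^\star$ steps. If it starts just after the marked state with the halting neuron off, neuron 1 changes at least $2^{n'}\ge t^\star/8$ times. The first visible unit of a simulation then has total variation at least $t^\star/16$. By (5.1), $m\ge\log_3t^\star-O(\log\log t^\star)$. The bound $m\ge k$ is immediate. ∎

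## 6 Conclusions and Open Problems

Theorems 1 and 2, together with the weight bound recalled in section 2, determine the order of the size needed for step-by-step simulation. For $n\le t^\star\le2^n$, displaying $k$ neurons for $t^\star$ steps takes $\Theta(k+\log t^\star)$ units in the worst case. The neurons that are not displayed affect the size only logarithmically.

The constant remains open. The largest total variation of a unit in a symmetric net of size $m$ lies between $\Omega(3^{m/3})$ and $1+m^{3/2}3^m$. When all $n$ neurons are displayed and $t^\star=2^n$, the optimal size lies between $n$ and $2.893n+O(\log n)$. We do not know whether $n+o(n)$ units suffice in that case, or whether the size in theorem 1(b) with $g=n$ can be combined with the slowdown in theorem 1(a).

Šíma (2000) asked whether a single continuous-time net of fixed size can be universal. Theorem 2 excludes this for symmetric nets in which every simulated step is marked by a swing of fixed amplitude. It says nothing about nets that compute at vanishing amplitudes and display only the final answer.
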